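# A Short Proof of a Corrected Halving Theorem for Randomly-oriented k-d Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vempala's theorem on randomly-oriented k-d trees concerns $m$ points of doubling dimension $d$ in $\mathbb R^n$. It states that, with probability $1-me^{-\Omega(n)}$, every cell has its diameter halved within $O(d\log d)$ levels. We show that this is false as printed, and give short proofs of two corrected forms. The first is the guarantee that the original argument addresses, improved from $O(d\log d)$ levels to $O(d)$: outside an event of probability $me^{-\Omega(n)}$, and within the top $n/20$ levels, any given cell is halved in $O(d)$ levels with probability $1-e^{-\Omega(d)}$. Its proof replaces the analysis of good, bad and neutral splits by one inequality for an exponential weight. The second covers all cells at all depths: for $k\le n$, they are all halved in $k$ levels with probability $1-me^{-\Omega(k)}$.

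**Keywords and phrases** k-d Tree, Doubling Dimension, Random Rotation, Potential Function

## 1 Introduction

Bentley's k-d tree [1] organizes a point set by cutting it recursively, one coordinate at a time. Its cells are boxes, so it is cheap to store and to search. In $\mathbb R^n$, however, it may take $n$ levels to halve the diameter of the data in a cell, even when the data are low-dimensional in the following sense [2, 5]. We write $B(x,r)$ for a closed Euclidean ball.

▶ **Definition 1.** The *doubling dimension* of $S\subseteq\mathbb R^n$ is the least integer $d$ such that each set $S\cap B(x,r)$, with $x\in\mathbb R^n$ and $r>0$, lies in a union of at most $2^d$ balls of radius $r/2$.

We identify a cell with the data points it contains. A cell $C$ *halves in $k$ levels* if every cell at least $k$ levels below it has diameter at most $\operatorname{diam}(C)/2$.

Dasgupta and Freund [2] cut each cell in a fresh random direction, near the median. They showed that a given cell then halves in $O(d\log d)$ levels with constant probability. Their proof covers the cell by small balls and, for each distant pair of balls, classifies splits as good, bad or neutral. Dhesi and Kar [3] simplified the estimate for bad splits and treated reduction factors other than two. Guha [4] recently used the same scheme for a different cutting rule and affine dimension.

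Vempala [8] carried the scheme over to a k-d tree built in a single random basis. Theorem 2 of [8] states that, if $d\log d\le c_0n$, then with probability at least $1-me^{-c_1n}$ every cell halves in $c_2d\log d$ levels.

**That statement is false as printed.** Two points stay together for $k\le n/2$ levels with probability at least $(3/4)^k$, however large $n$ is. There are also sets of $n+2$ collinear points on which the conclusion fails with probability tending to one (Proposition 7).

The argument in [8, Section 3.4] addresses a different statement. It discards an event of probability $O(me^{-n/1000})$, works with fewer than $n/1000$ basis vectors, and arrives at success probability $9/10$ for *one* cell. Its closing union bound over cells accounts only for the discarded event. Part (a) below is this one-cell statement, with the factor $\log d$ removed. Part (b) keeps the printed quantifiers and corrects the exponent.

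▶ **Theorem 2 (Main).** *There are absolute constants $c_1,c_2>0$ for which the following holds. Let $S\subset\mathbb R^n$ have $m\ge2$ points and doubling dimension $d$, and build its Randomized k-d tree.*

**(a)** *There is an event $G$, depending only on the basis and of probability at least $1-me^{-c_1n}$, with this property. Let $k\ge c_2d$ and $t+k\le n/20$. Condition on the first $t$ levels of the construction, and let $C$ be any cell at depth $t$. Then*
$$\Pr(G\text{ holds and }C\text{ does not halve in }k\text{ levels})\le e^{-c_1k}.$$

**(b)** *For each $1\le k\le n$, with probability at least $1-me^{-c_1k}$, every cell at every depth halves in $k$ levels.*

Adaptation to intrinsic dimension is the content of (a). The order $d$ is optimal, since $2^d$ equidistant points need $d$ levels. Part (b) does not involve $d$ and is informative once $k$ exceeds a multiple of $\log m$. At $k=n$ it gives the printed probability. Proposition 7 shows that the exponent in (b) has the right order, and that (a) cannot hold without a restriction on depth.

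The simplification is that we never ask how a cut meets a ball. We fix two *points* and give each cell a weight that decays exponentially with its $\ell_1$ distance from them. One inequality shows that the total weight of the large cells shrinks in expectation at every level. Nearby points are handled once, at the end. They need only be close to the two points on average over the $k$ directions, so a net of constant relative radius suffices. This is why $\log d$ disappears.

Several ingredients come from earlier work. The union bound over pairs in a net and the use of Markov's inequality for the median are from [2]. Revealing the basis one vector at a time, under a distortion event, is from [8]. Lemma 5 is a moment form of the chaining bounds for doubling sets in [2] and in Indyk and Naor [6]. Plan and Vershynin [7] used a softened notion of separation, together with $\ell_1$ control of the net error, for independent hyperplanes. The weight, which makes that idea work for adaptive cuts, and the $O(d)$ bound for these trees are new as far as we know.

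## 2 Algorithm

We analyze the algorithm of [8] without change. Given an orthonormal basis $v_1,\dots,v_n$, define the rescaled coordinates of a point $x$ by
$$x_i=\sqrt n\,\langle x,v_i\rangle ,$$
with the index read modulo $n$. In these units the construction is as follows.

> **Randomized k-d Tree.** Choose a uniformly random orthonormal basis. The root, at depth $0$, is $S$. At level $i=1,2,\dots$, cut each cell $A$ of depth $i-1$ that has at least two points:
>
> 1. Let $\mu$ be a median of $(x_i)_{x\in A}$, and let $D=\operatorname{diam}(A)$.
> 2. Using fresh randomness, draw $\theta$ uniformly from the *window* $[\mu-3D,\mu+3D]$.
> 3. The children of $A$ are $\{x\in A:x_i\le\theta\}$ and $\{x\in A:x_i>\theta\}$.

**Figure 1** The tree of [8] in rescaled coordinates. A child may be empty.

Let $\mathcal F_i$ denote the history of the first $i$ levels, that is, their directions and thresholds. For $i<n$ put $W_i=\{v_1,\dots,v_i\}^\perp$. Given $\mathcal F_i$, the remaining vectors form a uniformly random orthonormal basis of $W_i$.

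## 3 Analysis

### 3.1 Outline

For (a), we show that the unused subspace retains most of every distance (Lemma 4). A cut of a large cell therefore falls between two given distant points with constant probability (Lemma 6), and their total weight decays exponentially. On the other hand, a large cell that survives $k$ levels lies close to two distant net points (Lemma 5), so it has substantial weight. Markov's inequality finishes the proof.

Part (b) is a separate union bound over pairs of data points. The counterexamples come last.

### 3.2 Preliminaries

We write $\pi_W$ for orthogonal projection onto $W$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a random variable $X$. We need only the following standard facts about the sphere.

▶ **Lemma 3.** *Let $(\xi_1,\dots,\xi_N)$ be a uniformly random unit vector in $\mathbb R^N$. Then $\mathbb E\xi_1^2=1/N$, and*
$$\mathbb E(\xi_1^2+\dots+\xi_j^2)^j\le(2j/N)^j\qquad(1\le j\le N),\tag{1}$$
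$$\Pr\big(|\xi_1|,\dots,|\xi_j|\le\eta/\sqrt N\big)\le\eta^j\qquad(1\le j\le N-2,\ \eta>0).\tag{2}$$

**Proof.** The first claim holds by symmetry. The left side of (1) is the Beta moment $\prod_{l=0}^{j-1}\frac{j+2l}{N+2l}$. The numerators have mean $2j-1$, so the AM–GM inequality gives (1). For $j\le N-2$, the density of $(\xi_1,\dots,\xi_j)$ has maximum $\pi^{-j/2}\Gamma(\frac N2)/\Gamma(\frac{N-j}2)$. This is at most $(N/2\pi)^{j/2}$, because $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$. Multiplying by the volume $(2\eta/\sqrt N)^j$ gives (2). ◀

### 3.3 Projection properties

Let $G_i$ be the event that
$$\|\pi_{W_i}(x-y)\|\ge\tfrac34\|x-y\|\quad\text{for all }x,y\in S.$$
It is determined by $\mathcal F_i$, and $G_i\subseteq G_{i-1}$. Put $L=\lfloor n/20\rfloor$ and $G=G_L$.

▶ **Lemma 4.** $\Pr(G)\ge1-m2^{-n/40}$.

**Proof.** The event $G_0$ is certain, so assume $L\ge1$; then $L\ge n/40$. By (1) and Markov's inequality, a given pair violates $G$ with probability
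$$\Pr\big(\xi_1^2+\dots+\xi_L^2>\tfrac7{16}\big)\le\big(\tfrac{16}7\cdot\tfrac{2L}n\big)^L\le4^{-L}.$$
Thus $G$ fails with probability at most $m^24^{-L}$. A probability is at most its own square root, so it is also at most $m2^{-L}$. ◀

The next lemma says that a small ball of data stays small on average over $k\ge d$ coordinates.

▶ **Lemma 5.** *Let $k\ge d$ and $t+k\le n/20$, and condition on $\mathcal F_t$. Define*
$$f(x)=\frac1k\sum_{i=t+1}^{t+k}|x_i|,\qquad M(x,r)=\max_{y\in S\cap B(x,r)}f(y-x),$$
*where an empty maximum is $0$. Then $\Pr(M(x,r)>30r)\le4^{-k}$ for every $x\in\mathbb R^n$ and $r>0$.*

**Proof.** We have $f(x)^2\le\frac1k\sum_{i=t+1}^{t+k}x_i^2$, so (1), applied in $W_t$, gives
$$\|f(x)\|_{2k}\le\sqrt{2n/(n-t)}\,\|x\|\le2\|x\|.$$
Let $K=\sup_{x,r}\|M(x,r)\|_{2k}/r$, which is finite because $f(x)\le\sqrt n\|x\|$. Cover $S\cap B(x,r)$ by at most $2^d$ balls $B(c,r/2)$, each with $\|c-x\|\le3r/2$. Then
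$$M(x,r)\le\max_c\big(f(c-x)+M(c,r/2)\big).$$
Each term in the maximum has $2k$-norm at most $(3+K/2)r$. Bounding the largest $2k$-th power by the sum of these powers, we obtain
$$K\le2^{d/(2k)}(3+K/2)\le\sqrt2\,(3+K/2).$$
Hence $K\le15$. Now apply Markov's inequality to $M(x,r)^{2k}$. ◀

### 3.4 Proof of Main Theorem

**Part (a).** Condition on $\mathcal F_t$ throughout. We may assume that $C$ has at least two points, and rescale so that $\operatorname{diam}(C)=1$. Call a cell in the subtree of $C$ *large* if its diameter exceeds $1/2$. Call $z,z'\in C$ *distant* if $\|z-z'\|\ge1/3$. We use one fact about a single cut, whose proof follows the main argument.

▶ **Lemma 6.** *Let $t<i\le t+k$, and condition on a history $\mathcal F_{i-1}$ in which $G_{i-1}$ holds. Let $A$ be a large cell at depth $i-1$, and let $z,z'\in C$ be distant (they need not lie in $A$). Then the threshold of $A$ falls strictly between $z_i$ and $z_i'$ with probability at least $p=10^{-5}$.*

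*The weight.* Let $A$ be a cell at depth $i\le t+k$ in the subtree of $C$. The path from $C$ to $A$ confines each coordinate $j=t+1,\dots,i$ to a half-line $I_j$. The $\ell_1$ distance from a point $z$ to this box is
$$\rho_A(z)=\sum_{j=t+1}^i\operatorname{dist}(z_j,I_j).$$
Fix a distant pair $z,z'$, put $\lambda=3/p$, and define
$$w(A)=e^{-\lambda(\rho_A(z)+\rho_A(z'))},\qquad \Phi_i=\sum_{A\text{ large, of depth }i}w(A).$$
In particular $\Phi_t=1$.

*The total weight decays.* Suppose a large cell $A$ is cut at level $i$ with threshold $\theta$. Put $\alpha=e^{-\lambda|z_i-\theta|}$ and $\beta=e^{-\lambda|z'_i-\theta|}$. The weights of the children $A^-,A^+$ add up to $(\alpha+\beta)w(A)$ if $\theta$ is strictly between $z_i$ and $z_i'$, and to $(1+\alpha\beta)w(A)$ otherwise. Therefore
$$\frac{w(A^-)+w(A^+)}{w(A)}\le\mathbf 1[\theta\text{ is not strictly between }z_i\text{ and }z_i']+\alpha+\beta.\tag{3}$$
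The window has length at least $3$, so integrating over $\theta$ shows that $\alpha$ and $\beta$ each have mean at most $2/(3\lambda)$. By Lemma 6, given a history $\mathcal F_{i-1}$ in which $G_{i-1}$ holds, the right side of (3) has mean at most
$$1-p+\frac4{3\lambda}\le1-\frac p2.$$
Only large cells have large children, and $G_i\subseteq G_{i-1}$. Summing over cells gives $\mathbb E[\Phi_i\mathbf 1_{G_i}]\le(1-p/2)\,\mathbb E[\Phi_{i-1}\mathbf 1_{G_{i-1}}]$. Since $G\subseteq G_{t+k}$, it follows that $\mathbb E[\Phi_{t+k}\mathbf 1_G]\le e^{-pk/2}$, and so
$$\Pr\big(G\text{ holds and }\Phi_{t+k}\ge e^{-pk/4}\big)\le e^{-pk/4}.\tag{4}$$

*A surviving large cell is heavy.* Let $\varepsilon$ be the largest power of $1/2$ not exceeding $p/(240\lambda)$. By Definition 1, at most $(2/\varepsilon)^d$ balls of radius $\varepsilon/2$ cover $C$. Choose a point of $C$ from each ball that meets $C$. This gives a set $Z\subseteq C$ with $|Z|\le(2/\varepsilon)^d$ such that every point of $C$ is within $\varepsilon$ of $Z$. By Lemma 5, except with probability $|Z|4^{-k}$,
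$$M(z,\varepsilon)\le30\varepsilon\quad\text{for all }z\in Z.\tag{5}$$

Suppose that (5) holds and that $C$ does not halve in $k$ levels. Some descendant $A$ at depth $t+k$ then contains points $x,x'$ more than $1/2$ apart. Choose $z,z'\in Z$ within $\varepsilon$ of $x,x'$ respectively; this pair is distant. Since $x$ lies in the box of $A$,
$$\rho_A(z)\le kf(x-z)\le30\varepsilon k,$$
and the same bound holds for $z'$. For this pair, then, $\Phi_{t+k}\ge w(A)\ge e^{-60\lambda\varepsilon k}\ge e^{-pk/4}$.

Apply (4) to each distant pair in $Z$. The probability in (a) is at most
$$|Z|4^{-k}+|Z|^2e^{-pk/4}\le2(2/\varepsilon)^{2d}e^{-pk/4}\le e^{-pk/8},$$
provided $k\ge c_2d$ for a sufficiently large absolute constant $c_2$. (Here $d\ge1$, since $m\ge2$.) Together with Lemma 4, this proves (a) with $c_1=10^{-6}$. ◀

**Proof of Lemma 6.** The direction $v_i$ is uniform on the unit sphere of $W_{i-1}$, which has dimension $N\ge19n/20$. Hence $\mathbb E(y_i-z_i)^2\le20/19$ for each $y\in A$. At least half of the points $y\in A$ satisfy $|y_i-z_i|\ge|\mu-z_i|$. Averaging over $A$ gives $\mathbb E(\mu-z_i)^2\le40/19$, so
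$$\Pr(|\mu-z_i|>1.49)\le\frac{40}{19\cdot1.49^2}<0.95.$$
By $G_{i-1}$ we have $\|\pi_{W_{i-1}}(z-z')\|\ge1/4$. Thus (2), with $j=1$, gives
$$\Pr(|z_i-z_i'|\le0.01)\le0.04.$$
With probability at least $0.01$, neither event occurs. In that case, consider the open interval of length $0.01$ that starts at $z_i$ and points toward $z_i'$. It lies between $z_i$ and $z_i'$. It also lies in $[\mu-1.5,\mu+1.5]$, which is part of the window because $A$ is large. The window has length at most $6$, so the overall probability is at least $0.01\cdot0.01/6>p$. ◀

**Part (b).** Deep in the tree the directions are no longer fresh, so we fix the basis and use the randomness of the thresholds. We may assume $k\ge4$, since otherwise the bound is vacuous for $c_1=10^{-6}$.

For distinct $x,y\in S$, let $E(x,y,t)$ be the event that $x$ and $y$ share a cell of diameter less than $2\|x-y\|$ at depth $t$, and still share a cell at depth $t+k$. If a cell at depth $t$ does not halve in $k$ levels, then some $E(x,y,t)$ occurs. A shallowest such cell has $t<mk$, because the path to it loses a point in every $k$ levels. It therefore suffices to bound these events for $t<mk$.

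Fix $x,y,t$ and rescale so that $\|x-y\|=1$. Call a level $i\in\{t+1,\dots,t+k\}$ *wide* if $|x_i-y_i|\ge1/16$. These levels use distinct basis vectors. By (2) with $j=\lceil k/2\rceil$, and a union bound over sets of $j$ levels, at least $k/2$ levels are wide except with probability $2^k16^{-k/2}=2^{-k}$.

Fix such a basis, and condition on first $t$ levels after which $x,y$ share a cell of diameter less than $2$. Let $X_i$ be the number of points in their common cell at depth $i$, or $0$ if they have been separated. This sequence never increases.

When the common cell is cut at a wide level, one of $x_i,y_i$ is at least $1/32$ from the median $\mu$. The window has length between $6$ and $12$. So, with probability at least $1/384$, the threshold falls strictly between $\mu$ and that coordinate. The child containing that point then has at most half of the points, and $X_i\le X_{i-1}/2$.

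Each wide level thus multiplies $\mathbb EX_i$ by at most $1-1/768$. Hence $\mathbb EX_{t+k}\le me^{-k/1536}$, and
$$\Pr(E(x,y,t))\le2^{-k}+me^{-k/1536}\le2me^{-k/1536}.$$
Summing over unordered pairs and over $t<mk$ bounds the failure probability by
$$m^4ke^{-k/1536}\le m^{15}e^{-k/3072},$$
where we used $ke^{-k/3072}\le2^{11}\le m^{11}$. A probability is at most its own fifteenth root, so the failure probability is at most $me^{-k/46080}\le me^{-c_1k}$. ◀

### 3.5 Why the statement must be corrected

The sets below are collinear, so $d=1$. Since $k$ is an arbitrary constant, the failures do not depend on how $d\log d$ is read at $d=1$.

▶ **Proposition 7.**

1. *If $|S|=2$ and $k\le n/2$, the root fails to halve in $k$ levels with probability at least $(3/4)^k$.*
2. *There are sets $S_n\subset\mathbb R^n$ of $n+2$ collinear points such that, for each fixed $k$, the probability that every cell halves in $k$ levels tends to $0$ as $n\to\infty$.*
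3. *On these sets, Theorem 2(a) does not extend to $t=n$, for any choice of $c_1,c_2>0$.*

**Proof.** Let $S\subset\mathbb Ru$ for a unit vector $u$. In coordinate $i$, a cell of diameter $D$ spans an interval of length $D|u_i|$. Given the basis, the cut at level $i$ therefore divides it with probability at most $|u_i|/6$. For $i\le n/2$ we have $\mathbb E(|u_i|\mid\mathcal F_{i-1})\le\sqrt2$. So, given $\mathcal F_{i-1}$, the cell stays whole with probability at least $3/4$. This proves the first claim.

Let $S_n=\{0\}\cup\{n^{-2j}u:0\le j\le n\}$, and follow the cell containing $0$. A cut removes more than one point from it only if it divides the points other than the outermost one. Since $|u_i|\le\sqrt n$, this has probability at most $n^{-3/2}$ for every basis. Thus, for every basis, the cell still has at least two points at depth $n$ with probability at least $1-n^{-1/2}$.

The first $n/2$ levels contain $\lfloor n/(2k)\rfloor$ disjoint blocks of $k$ levels. In each block, given the past, the cell containing $0$ loses no point with probability at least $(3/4)^k$. With probability tending to $1$, this happens in some block while the cell has at least two points. This proves the second claim.

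Finally, fix $k\ge c_2$ with $e^{-c_1k}<5/6$. As $n\to\infty$, the vector $(u_1,\dots,u_k)$ converges in law to a standard Gaussian. Hence the event $H=\{|u_1|,\dots,|u_k|\le1/k\}$ has probability bounded away from $0$. Let $G$ be any event of probability $1-o(1)$ that depends only on the basis. For large $n$, with positive probability, $G$ and $H$ both hold and the cell of $0$ at depth $n$ has at least two points. All of this is determined by $\mathcal F_n$. The next $k$ levels reuse $v_1,\dots,v_k$, so they leave that cell whole with conditional probability at least $5/6>e^{-c_1k}$. ◀
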